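\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Am}{\mathcal{A}}
\newcommand{\Bm}{\mathcal{B}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\Em}{\mathcal{E}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Tm}{\mathcal{T}}
\newcommand{\Vm}{\mathcal{V}}
\newcommand{\Wm}{\mathcal{W}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\med}{med}

\title{\LARGE\bf A Polynomial-Time Algorithm for Minimal Cost Disturbance Decoupling over Uncertain Networks with Falsified Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

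\begin{abstract}
We compute the cheapest placement of sensors and actuators that keeps the targets of a linear network, started at rest, free of disturbances when up to $f$ sensors send arbitrary false data. The self-loops are uncertain, the placement must serve all edge weights (zero included), and any causal Lipschitz controller is allowed. Such a placement must contain $2f+1$ nested sensor cuts, of which the odd-numbered ones also carry actuators, and this is sufficient. One min-cut/max-flow computation gives the optimum. The case of unit costs and $f=0$ contains the theorem of Lebon, de Vlas, Fichte and Altafini.
\end{abstract}

\section{Introduction}
This paper studies the Disturbance Decoupling Problem via Output Feedback (DDPOF) on a network whose sensors and actuators cannot all be trusted. Disturbances enter at some nodes, and a controller must keep them from reaching a set of target nodes. When all devices work and the model is exact, geometric control describes the solutions through invariant subspaces \cite{wonham,hamano}.

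Lebon and Altafini \cite{LA} replaced subspaces by node sets. They showed that a static feedback decouples the targets if every path from a disturbance to a target has an edge with a sensor at its tail and an actuator at its head. Lebon, de Vlas, Fichte and Altafini \cite[Thm.~5]{LVFA} then minimized the number of devices under this condition, by a minimum cut computed in $O(n(n+q))$ time for $n$ nodes and $q$ edges. Their solution is optimal among the placements that meet this sufficient condition. It has no redundancy, and its feedback forwards false measurements to the protected side of the cut.

We extend their theorem to networks with up to $f$ faults, with arbitrary device costs and forbidden locations. A faulty actuator delivers nothing. A faulty sensor reports an arbitrary signal in the \emph{attack model}, and zero in the \emph{outage model}. The self-loops have an arbitrarily small uncertainty, and decoupling means that the targets stay at zero when the network starts at rest. In this setting we obtain conditions that are necessary as well as sufficient, over all causal Lipschitz controllers.
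\begin{itemize}
\item A placement withstands $f$ attacks for all edge weights, zero included, iff every disturbance-to-target path has $2f+1$ edges with sensors at their tails, of which the first, third, fifth, \dots\ have actuators at their heads. The controller must be nonlinear, and we construct one from saturations and medians.
\item A placement withstands $f$ outages iff every such path has $f+1$ sensor-to-actuator edges. This holds for each single choice of nonzero weights. With $f=0$ it shows that, under self-loop uncertainty, no dynamic or nonlinear Lipschitz controller needs fewer devices than the solution of \cite{LVFA}.
\item In both models a cheapest placement is given by one minimum cut in a network of size $O((f+1)(n+q))$. Under attacks, optimizing for a single known weight matrix instead is NP-hard, already for $f=1$.
\end{itemize}

Several ingredients come from earlier work. Each floor of our flow network is the extended network of \cite{LVFA}. Stacking copies of a graph to encode nested sets is a standard device \cite{ishikawa}, and cheapest families of disjoint cuts were studied in \cite{wagner}. The almost-linear running time is due to the flow algorithm of \cite{brand}. In secure estimation, $f$ attacks are known to require a redundancy of $2f$ sensors \cite{fawzi,lee}, which is proved by making two attacks indistinguishable, and medians have been used to fuse estimates \cite{jeon}. Our count of faulty layers follows the bookkeeping of search games with lies \cite{pelc}. Sensor location for disturbance rejection in structured systems is treated in \cite{commault}. For structural controllability, placement against one actuator failure is already NP-hard, see \cite{wang} and its references. To our knowledge, the alternating condition, the controller that attains it and its necessity are new.

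\section{Background material}
Let $\Gm=(\Vm,\Em)$ be a digraph with $\Vm=\{1,\dots,n\}$ and $q$ edges. The edge $(i,j)$ has tail $i$, head $j$ and weight $A_{ji}$. We write $\overline\Am$ for the class of real matrices with $A_{ji}=0$ whenever $(i,j)\notin\Em$, and $\Am\subseteq\overline\Am$ for those in which all edges have nonzero weight. The disturbance nodes $\Dm$ and the target nodes $\Tm$ are disjoint subsets of $\Vm$. Paths have distinct nodes, while walks need not. As in \cite{LA}, $\partial_-(\Wm)$ and $\partial_+(\Wm)$ are the sets of tails and of heads of the edges leaving $\Wm\subseteq\Vm$.

All signals are continuous functions on $[0,\infty)$. For vectors, $|\cdot|$ is the maximum norm, equal to $0$ for an empty vector. For $\theta\in[0,\infty]$, $\sat(v,\theta)$ is the point of $[-\theta,\theta]$ closest to $v$.

\subsection{Linear systems over networks with faulty devices}
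A \emph{placement} is a pair $\{\Bm,\Cm\}$ of sets of actuator and sensor nodes, which may overlap. Let $F_B\subseteq\Bm$ and $F_C\subseteq\Cm$ be the faulty devices. The system is
\begin{equation}\label{eq:sys}
\begin{split}
\dot x_i&=\textstyle\sum_j(A+\Delta)_{ij}x_j+\sigma_iu_i+w_i,\qquad i\in\Vm,\\
y_i&=x_i\ \ (i\in\Cm\setminus F_C),\qquad y_i=\varphi_i\ \ (i\in F_C),\\
z&=x_\Tm .
\end{split}
\end{equation}
Here $\sigma_i=1$ for $i\in\Bm\setminus F_B$ and $\sigma_i=0$ otherwise, and $w_i=0$ for $i\notin\Dm$. The matrix $\Delta$ is constant and diagonal with $|\Delta_{ii}|\le\varepsilon$, for a fixed $\varepsilon>0$. The signal $\varphi$ is arbitrary in the attack model and zero in the outage model.

\subsection{Admissible controllers}
A controller may be designed from $A$ and $\varepsilon$. It does not know $\Delta$, $w$ or the faults.

\begin{definition}
A map $u=K(y)$ between signals is an admissible controller if on every bounded time interval there is $L$ s.t., for all $y,y'$,
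\[
|K(y)(t)-K(y')(t)|\le L\max_{\tau\le t}|y(\tau)-y'(\tau)|.
\]
\end{definition}

This includes static gains, proper linear compensators of any order, and globally Lipschitz nonlinear laws with memory. It excludes discontinuous laws and differentiators.

Suppose a map $Y$ between signals satisfies $|Y(u)(t)-Y(u')(t)|\le\kappa\int_0^t|u-u'|$ on every bounded interval, for some $\kappa$ depending on the interval. By Picard iteration,
\begin{equation}\label{eq:wp}
u=K(Y(u))\ \text{ has exactly one solution.}
\end{equation}
This applies whenever $Y(u)$ consists of fixed signals and of states of linear systems driven by $u$. In particular the closed loop of \eqref{eq:sys} has a unique trajectory, called a \emph{run}. A run is \emph{from rest} if $x(0)=0$.

\subsection{Level functions}
The two fault models differ only in a depth $k$ and an index set $I$:
\begin{align*}
\text{attacks:}&\quad k=2f+1,&&I=\{1,3,\dots,k\};\\
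\text{outages:}&\quad k=f+1,&&I=\{1,2,\dots,k\}.
\end{align*}

\begin{definition}
A level function is a map $\pi:\Vm\to\{0,\dots,k\}$ with $\pi=0$ on $\Dm$, $\pi=k$ on $\Tm$, and $\pi(j)\le\pi(i)+1$ for all $(i,j)\in\Em$.
\end{definition}

For $\ell=1,\dots,k$ put $\Wm_\ell=\{i:\pi(i)<\ell\}$, $\Cm_\ell=\partial_-(\Wm_\ell)$ and $\Bm_\ell=\partial_+(\Wm_\ell)$. The edges leaving $\Wm_\ell$ form \emph{layer} $\ell$. They go from level $\ell-1$ to level $\ell$, so the sets $\Cm_\ell$ are pairwise disjoint, and so are the sets $\Bm_\ell$. The placement of $\pi$ is
\[
\Bm(\pi)=\bigcup_{\ell\in I}\Bm_\ell,\qquad \Cm(\pi)=\bigcup_{\ell=1}^k\Cm_\ell .
\]
Layer $\ell$ is \emph{faulty} if $\Cm_\ell$ meets $F_C$ or $\Bm_\ell$ meets $F_B$, and \emph{sound} otherwise. At most $|F_B|+|F_C|$ layers are faulty.

\section{Minimal Cost Resilient DDPOF}
\begin{definition}
A controller tolerates $f$ faults (attacks or outages) for $A$ if $z\equiv0$ in every run from rest with $|F_B|+|F_C|\le f$. A placement is $f$-resilient if for every $A\in\overline\Am$ some admissible controller tolerates $f$ faults.
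\end{definition}

Thus the devices are installed from the topology alone, as in \cite{LVFA}, while the controller may be retuned when weights change or edges go out of service. Let $b_i,c_i\in\{0,1,2,\dots\}\cup\{\infty\}$ be the costs of an actuator and of a sensor at node $i$. An infinite cost forbids the location.

\begin{problem}[Minimal Cost Resilient DDPOF]\label{prob}
Given $\Gm$, $\Dm$, $\Tm$, $f\ge0$ and a fault model, find an $f$-resilient placement minimizing $\sum_{i\in\Bm}b_i+\sum_{i\in\Cm}c_i$.
\end{problem}

Call a path \emph{guarded} if it contains $k$ distinct edges, numbered $1,\dots,k$ in the order of the path, such that all their tails are in $\Cm$ and the head of the $\ell$-th is in $\Bm$ for every $\ell\in I$. The feasible placements are described by the next theorem, which the rest of this section proves.

\begin{theorem}\label{thm:char}
For every $\varepsilon>0$, $f\ge0$ and either fault model, the following are equivalent:
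\begin{itemize}
\item[(a)] $\{\Bm,\Cm\}$ is $f$-resilient;
\item[(b)] every $\Dm$-to-$\Tm$ path is guarded;
\item[(c)] $\Bm(\pi)\subseteq\Bm$ and $\Cm(\pi)\subseteq\Cm$ for some level function $\pi$.
\end{itemize}
In the outage model they are also equivalent to:
\begin{itemize}
\item[(d)] for at least one $A\in\Am$, some admissible controller tolerates $f$ outages.
\end{itemize}
\end{theorem}

\subsection{From guarded paths to level functions}
\begin{lemma}\label{lem:level}
Condition (b) implies (c).
\end{lemma}
\begin{proof}
For an edge $(i,j)$ and $h\in\{0,\dots,k\}$, put $g_{ij}(h)=h+1$ if $h<k$, $i\in\Cm$, and either $h+1\notin I$ or $j\in\Bm$. Otherwise put $g_{ij}(h)=h$. Each $g_{ij}$ is nondecreasing. The \emph{count} of a walk is obtained by applying the maps of its edges, in order, to $0$. Let $\pi(i)$ be the least count of a walk from $\Dm$ to $i$, or $k$ if there is no such walk.

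Then $\pi=0$ on $\Dm$, and $\pi(j)\le g_{ij}(\pi(i))\le\pi(i)+1$ on every edge. Erasing the cycles of a walk from $\Dm$ to $\Tm$ leaves a guarded path, whose $k$ edges occur in the walk in the same order. By monotonicity, the count after the $\ell$-th of them is at least $\ell$. Hence $\pi=k$ on $\Tm$. Finally, an edge $(i,j)$ of layer $\ell$ has $g_{ij}(\ell-1)=\ell$. So $i\in\Cm$, and $j\in\Bm$ if $\ell\in I$.
\end{proof}

\subsection{Synthesis of the feedback}
Fix $A\in\overline\Am$ and $\pi$ as in (c). Inputs not specified below are zero. Against outages it is enough to apply the edge cancellation of \cite{LA} on all layers at once.

\begin{proposition}\label{prop:out}
Let $k=f+1$. Under the static law $u_j=-\sum_{i\in\Cm_\ell}A_{ji}y_i$, for $j\in\Bm_\ell$ and $\ell=1,\dots,k$, the transfer function from $w$ to $z$ is zero for every $\Delta$ and every set of at most $f$ outages.
\end{proposition}
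\begin{proof}
The law only alters the weights of edges that belong to layers. Some layer $\ell$ is sound, and all its edges are cancelled. In closed loop no edge leaves $\Wm_\ell$, which contains $\Dm$ and misses $\Tm$.
\end{proof}

Under attacks this law fails, because a false signal in the last layer goes straight to the protected side. We therefore let a layer act only as strongly as the earlier layers confirm that something has leaked. Choose $a>0$ with $\sum_{i\ne j}|A_{ji}|\le a$ for all $j$, and put
\[
\mu=\max_iA_{ii}+\varepsilon+5a,\qquad \|g\|_t=\max_{\tau\le t}e^{-\mu\tau}|g(\tau)|.
\]
Let $r_\ell(t)=\|y_{\Cm_\ell}\|_t$ be the magnitude reported by layer $\ell$. Put $\theta_1=\infty$, $\theta_\ell=0$ for even $\ell$, and for odd $\ell\ge3$
\begin{equation}\label{eq:theta}
\theta_\ell(t)=\min_{h\in\{2,4,\dots,\ell-1\}}\med\bigl(r_h(t),r_{h+1}(t),\dots,r_{\ell-1}(t)\bigr).
\end{equation}
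Each median has an odd number of arguments. The control law is
\begin{equation}\label{eq:law}
\begin{aligned}
\hat y_i(t)&=\sat\bigl(y_i(t),e^{\mu t}\theta_\ell(t)\bigr),&&i\in\Cm_\ell,\\
u_j&=-\textstyle\sum_{i\in\Cm_\ell}A_{ji}\hat y_i,&&j\in\Bm_\ell,\ \ell\text{ odd}.
\end{aligned}
\end{equation}
It is admissible, since maxima, minima, medians and $\sat$ are Lipschitz.

The thresholds can be described by a counter. For $t\ge0$ and $\eta>0$, let $\chi_h=-1$ if $r_h(t)\ge\eta$ and $\chi_h=1$ otherwise. Define $d_h=d_h(t,\eta)$ by $d_0=0$ and
\[
d_h=\begin{cases}1,&d_{h-1}=0,\\ d_{h-1}+\chi_h,&d_{h-1}>0.\end{cases}
\]
Then $d_h\ge0$, $|d_h-d_{h-1}|=1$, and $d_h$ has the parity of $h$.

\begin{lemma}\label{lem:counter}
For odd $\ell$, $\theta_\ell(t)\ge\eta$ iff $d_{\ell-1}(t,\eta)=0$.
\end{lemma}
\begin{proof}
Both hold for $\ell=1$. For $\ell\ge3$, $\theta_\ell(t)\ge\eta$ means that $S_h:=\chi_h+\dots+\chi_{\ell-1}\le-1$ for every $h$ in \eqref{eq:theta}. We always have $d_{\ell-1}\ge d_{h-1}+S_h\ge1+S_h$, so $d_{\ell-1}=0$ implies these inequalities. If $d_{\ell-1}>0$, let $h-2$ be the last index below $\ell-1$ at which the counter is zero. Then $h$ is even, $2\le h\le\ell-1$, and $d_{\ell-1}=1+S_h$. Hence $S_h\ge0$.
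\end{proof}

\begin{proposition}\label{prop:att}
Let $k=2f+1$. Under \eqref{eq:law}, every run with at most $f$ faults in the attack model satisfies
\[
|z(t)|\le4e^{\mu t}\rho,\qquad \rho:=\max_{i\notin\Wm_1}|x_i(0)|.
\]
In particular, \eqref{eq:law} tolerates $f$ attacks.
\end{proposition}
\begin{proof}
Fix a run. Let $\xi_\ell(t)=\|x_{\Cm_\ell}\|_t$ be the true magnitude at layer $\ell$. Define its \emph{injection} $\iota_\ell$ and its \emph{leak} $\Lambda_\ell$ by
\begin{align*}
\text{sound:}&\quad\iota_\ell=0,&&\Lambda_\ell=\|x_{\Cm_\ell}-\hat y_{\Cm_\ell}\|_t,\\
\text{faulty:}&\quad\iota_\ell=\|\hat y_{\Cm_\ell}\|_t,&&\Lambda_\ell=\max(\xi_\ell,\iota_\ell).
\end{align*}
Put also $X_\ell=\|x_{\Vm\setminus\Wm_\ell}\|_t$ and $J_\ell=\max(5\rho,\iota_{\ell+1},\dots,\iota_k)$. These quantities and $\theta_\ell$ are nondecreasing in $t$. Hence $\iota_\ell\le\theta_\ell$. A sound layer has $\Lambda_\ell\le\xi_\ell=r_\ell$.

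\emph{Step 1: the state behind a layer.} We show that
\begin{equation}\label{eq:gain}
X_\ell\le\tfrac34M,\qquad M:=\max(\Lambda_\ell,J_\ell).
\end{equation}
Let $\pi(j)=h\ge\ell$. Then $j\notin\Dm$ and
\[
\dot x_j=(A+\Delta)_{jj}x_j+\textstyle\sum_{i\ne j,\,(i,j)\in\Em}A_{ji}v_{ji},
\]
where $v_{ji}=x_i-\sigma_j\hat y_i$ if $(i,j)$ lies in layer $h$, and $v_{ji}=x_i$ otherwise. In the second case $\pi(i)\ge h$, so $\|v_{ji}\|_t\le X_\ell$. In the first case $\|v_{ji}\|_t$ is at most $2\Lambda_\ell$ if $h=\ell$, and at most $\xi_h+\iota_h\le X_\ell+J_\ell$ if $h>\ell$. So $\|v_{ji}\|_t\le X_\ell+2M$ always. Since $\mu-(A+\Delta)_{jj}\ge5a$, variation of constants gives $X_\ell\le\rho+(X_\ell+2M)/5$. With $\rho\le M/5$ this is \eqref{eq:gain}.

\emph{Step 2: counting faulty layers.} Let $s_\ell$ be the number of sound layers minus the number of faulty layers among $1,\dots,\ell$. We prove by induction on $\ell$ that, for all $t\ge0$ and $\eta>0$ with $J_\ell(t)\le\eta$:
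\begin{itemize}
\item[(i)] $s_\ell\le d_\ell(t,\eta)$;
\item[(ii)] if $\Lambda_\ell(t)\ge\eta$, then $s_\ell\le-d_\ell(t,\eta)$.
\end{itemize}
For $\ell=1$ we have $d_1=1\ge s_1$. A sound first layer has $\Lambda_1=0$, and a faulty one has $s_1=-1$.

Let $\ell\ge2$. We have $\xi_\ell\le X_{\ell-1}$. By \eqref{eq:gain}, $J_{\ell-1}(\tau)\le\eta'\le\xi_\ell(\tau)$ with $\eta'>0$ forces $\Lambda_{\ell-1}(\tau)\ge\eta'$. So the induction hypothesis gives, for all $\tau\ge0$ and $\eta'>0$,
\begin{equation}\label{eq:ind}
J_{\ell-1}(\tau)\le\eta'\le\xi_\ell(\tau)\ \Longrightarrow\ s_{\ell-1}\le-d_{\ell-1}(\tau,\eta').
\end{equation}
Fix $t,\eta$ with $J_\ell(t)\le\eta$. Omitted arguments are $t$ and $\eta$, and we write $d=d_{\ell-1}$.

Suppose first that $\eta':=\iota_\ell\ge\eta$. Then layer $\ell$ is faulty and odd, $J_{\ell-1}=\eta'$, and $\theta_\ell\ge\eta'\ge\eta$. Lemma~\ref{lem:counter} gives $d_{\ell-1}(t,\eta')=d=0$. Item (i) for $\ell-1$ at $(t,\eta')$ gives $s_{\ell-1}\le0$. Thus $s_\ell\le-1=-d_\ell$, which proves both items.

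Suppose now that $\iota_\ell<\eta$. Then $J_{\ell-1}\le\eta$, so $s_{\ell-1}\le d$. Moreover $\Lambda_\ell\ge\eta$ implies $\xi_\ell\ge\eta$. There are four cases.
\begin{enumerate}
\item Layer $\ell$ is faulty. Then $s_\ell\le d-1\le d_\ell$. If $\Lambda_\ell\ge\eta$, then \eqref{eq:ind} gives $s_\ell\le-d-1\le-d_\ell$.
\item It is sound and $\xi_\ell<\eta$. Then $d_\ell=d+1\ge s_\ell$, and (ii) is void.
\item It is sound, $\xi_\ell\ge\eta$ and $d>0$. Then $d_\ell=d-1$, and \eqref{eq:ind} gives $s_\ell\le-d+1=-d_\ell$. Both items follow.
\item It is sound, $\xi_\ell\ge\eta$ and $d=0$. Then $\ell$ is odd and $s_\ell\le1=d_\ell$. If $\Lambda_\ell\ge\eta$, there are $\tau\le t$ and $i\in\Cm_\ell$ such that $\eta':=e^{-\mu\tau}|x_i(\tau)|\ge\theta_\ell(\tau)+\eta$. By Lemma~\ref{lem:counter} and parity, $d_{\ell-1}(\tau,\eta')\ge2$. As $J_{\ell-1}(\tau)\le\eta\le\eta'\le\xi_\ell(\tau)$, \eqref{eq:ind} gives $s_{\ell-1}\le-2$. Thus $s_\ell\le-1=-d_\ell$.
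\end{enumerate}

\emph{Step 3: the last layer.} At most $f$ of the $2f+1$ layers are faulty, so $s_k\ge1$. Also $J_k=5\rho$. By (ii), $\Lambda_k(t)<\eta$ for every positive $\eta\ge5\rho$, so $\Lambda_k(t)\le5\rho$. Now \eqref{eq:gain} gives $\|z\|_t\le X_k\le\frac{15}{4}\rho$.
\end{proof}

The bound does not depend on the size of $w$ or of $\varphi$. If the nodes are damped enough that $\mu<0$, the targets decay exponentially from every initial state.

\subsection{Necessity of the path condition}
\begin{lemma}\label{lem:edge}
Fix $A\in\overline\Am$, an admissible controller, and $F_B,F_C,\varphi$. Let $\Wm$ be the set of nodes $i$ with $x_i\not\equiv0$ in the run from rest for some $\Delta$ and $w$. Then $\Dm\subseteq\Wm$, and every edge of nonzero weight leaving $\Wm$ goes from $\Cm\setminus F_C$ to $\Bm\setminus F_B$.
\end{lemma}
\begin{proof}
All these runs have the same $y(0)$, hence the same $u(0)$. For $i\in\Dm$ we can therefore choose $w_i(0)$ so that $\dot x_i(0)\ne0$. Thus $\Dm\subseteq\Wm$.

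Let $i\in\Wm$, $j\notin\Wm$ and $A_{ji}\ne0$, and suppose that $i\notin\Cm\setminus F_C$ or $\sigma_j=0$. Take a run $x$ with $x_i\not\equiv0$. Let $x'$ be the run obtained by changing only $\Delta_{ii}$, to another allowed value $\Delta'_{ii}$. Put $\delta=x-x'$ and $R(t)=\max_{\tau\le t}|\delta(\tau)|$. For $h\ne i$,
\begin{equation}\label{eq:diff}
\dot\delta_h=\bigl((A+\Delta)\delta\bigr)_h+\sigma_h(u_h-u'_h).
\end{equation}
On a bounded interval $|u-u'|\le LR$, so $|\delta_h(t)|\le\kappa\int_0^tR$ for all $h\ne i$ and some constant $\kappa$. Since $\delta_j\equiv0$, \eqref{eq:diff} with $h=j$ reads
\[
A_{ji}\delta_i=-\textstyle\sum_{h\ne i}(A+\Delta)_{jh}\delta_h-\sigma_j(u_j-u'_j).
\]
If $\sigma_j=0$, the last term vanishes. If $i\notin\Cm\setminus F_C$, then $y-y'$ involves only the $\delta_h$ with $h\ne i$, and the last term is at most $L\kappa\int_0^tR$ in absolute value. In both cases $R(t)\le\kappa'\int_0^tR$ for some $\kappa'$. Gronwall's inequality gives $x=x'$, hence $u=u'$. Subtracting the two equations of node $i$ yields $(\Delta_{ii}-\Delta'_{ii})x_i\equiv0$, a contradiction.
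\end{proof}

Call a path $\Pm$ \emph{isolated} for $A$ if its edges have nonzero weights, no other edge of nonzero weight (self-loops aside) enters one of its nodes, and no sensor outside $\Pm$ can be reached from $\Pm$ along edges of nonzero weight.

\begin{proposition}\label{prop:iso}
If an admissible controller $K$ tolerates $f$ attacks for $A\in\overline\Am$, then every $\Dm$-to-$\Tm$ path that is isolated for $A$ is guarded.
\end{proposition}
\begin{proof}
Renumber the nodes so that $\Pm=\{1,\dots,N\}$. All runs below are from rest and have $F_B=\emptyset$. For $m=0,\dots,f$, let $p_m+1$ be the first node of $\Pm$ whose state vanishes identically in all runs with $|F_C|\le m$. Node $N$ has this property and, by Lemma~\ref{lem:edge}, node $1$ does not. Hence $1\le p_0\le\dots\le p_f<N$. Applying Lemma~\ref{lem:edge} to the faults of a run with $|F_C|\le m$ and $x_{p_m}\not\equiv0$ gives $p_m\in\Cm$ and $p_m+1\in\Bm$. It remains to find, for each $m<f$, a sensor strictly between $\alpha=p_m$ and $\beta=p_{m+1}$. The edges of $\Pm$ leaving these $f$ sensors and the nodes $p_m$ then guard $\Pm$.

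Suppose there is no such sensor, which includes the case $\alpha=\beta$. Take a run $x^\circ$ with data $(\Delta,w,F,\varphi)$, where $F=F_C$, such that $|F|\le m$ and $x^\circ_\alpha\not\equiv0$. Let $\Delta'$ be an allowed matrix that differs from $\Delta$ exactly in the entry $(\alpha,\alpha)$. We construct two runs that the controller cannot tell apart.

For an input $u$, let $x[u]$ and $x'[u]$ be the open-loop states from rest under $w$, with $\Delta$ and $\Delta'$ respectively. As $\Pm$ is isolated, they agree at the nodes $i<\alpha$ and at the sensors outside $\Pm$. Define $\zeta[u]$ by $\zeta_{\beta+1}\equiv0$ and, for $\beta+1<i\le N$, by $\zeta_i(0)=0$ and
\[
\dot\zeta_i=(A+\Delta)_{ii}\zeta_i+A_{i,i-1}\zeta_{i-1}+\sigma_iu_i+w_i .
\]
Consider three measurement maps. All return $\varphi$ on $F$. At the other sensors they return the following signals.
\[
\begin{array}{l|ccc}
\text{sensor }i&Y^1(u)&Y^2(u)&Y^3(u)\\\hline
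i\le\alpha\text{ or }i\notin\Pm&x_i[u]&x_i[u]&x_i[u]\\
i=\beta>\alpha&x'_i[u]&x'_i[u]&x'_i[u]\\
\beta<i\le N&x_i[u]&x'_i[u]&\zeta_i[u]
\end{array}
\]
By \eqref{eq:wp}, each equation $u=K(Y^\nu(u))$ has a unique solution $u^\nu$. Now $x[u^1]$ is a run with falsified sensors $F\cup\{\beta\}$, and $x'[u^2]$ is a run with falsified sensors $F\cup\{\alpha\}$. Both sets have at most $m+1$ elements, so
\[
x_{\beta+1}[u^1]\equiv0,\qquad x'_{\beta+1}[u^2]\equiv0 .
\]
Since $\Pm$ is isolated, it follows that $Y^1(u^1)=Y^3(u^1)$ and $Y^2(u^2)=Y^3(u^2)$. Uniqueness of $u^3$ gives $u^1=u^2=:u$.

Put $\delta=x[u]-x'[u]$. We have $\delta_{\beta+1}\equiv0$, and $\dot\delta_i=(A+\Delta)_{ii}\delta_i+A_{i,i-1}\delta_{i-1}$ for $\alpha<i\le N$. Going backwards along $\Pm$, we get $\delta_\beta\equiv\dots\equiv\delta_\alpha\equiv0$. So $Y^1(u)$ reports $x[u]$ truthfully outside $F$, and $x[u]=x^\circ$ by uniqueness of runs. The two equations of node $\alpha$ now give $(\Delta_{\alpha\alpha}-\Delta'_{\alpha\alpha})x^\circ_\alpha\equiv0$, a contradiction.
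\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:char}.}
Lemma~\ref{lem:level} gives (b)$\Rightarrow$(c), and Propositions~\ref{prop:out} and~\ref{prop:att} give (c)$\Rightarrow$(a). In the attack model, (a)$\Rightarrow$(b) follows from Proposition~\ref{prop:iso}, since a path is isolated for the matrix with weight $1$ on its edges and $0$ elsewhere.

In the outage model, (a)$\Rightarrow$(d) is immediate. Assume (d), and suppose that a $\Dm$-to-$\Tm$ path has at most $f$ edges from $\Cm$ to $\Bm$. Let $F_C$ be the set of their tails, $F_B=\emptyset$ and $\varphi=0$. The set $\Wm$ of Lemma~\ref{lem:edge} contains $\Dm$ and misses $\Tm$, so some edge of the path leaves $\Wm$. By the lemma this edge goes from $\Cm\setminus F_C$ to $\Bm$, contrary to the choice of $F_C$. Hence (b) holds.\hfill$\blacksquare$

\begin{remark}
If $A\in\Am$ and a $\Dm$-to-$\Tm$ path exists, no linear admissible controller tolerates even one attack. Indeed, with $y=x_\Cm+\psi$ it would give $z\equiv0$ whenever $\psi$ has at most one nonzero component, and by superposition for every $\psi$. Choosing $\psi$ to cancel the open-loop measurement gives $u=0$. The empty placement would then satisfy (d) with $f=0$, but it violates (b).
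\end{remark}

\section{Solving the minimal cost resilient DDPOF}
By Theorem~\ref{thm:char}, Problem~\ref{prob} amounts to minimizing, over all level functions, the cost of $\{\Bm(\pi),\Cm(\pi)\}$. Since different layers share no sensor and no actuator, this cost is
\begin{equation}\label{eq:cost}
\Phi(\pi)=\sum_{\ell=1}^k\sum_{i\in\Cm_\ell}c_i+\sum_{\ell\in I}\sum_{j\in\Bm_\ell}b_j .
\end{equation}

\subsection{Min-cut/max-flow on a stacked network}
Algorithm~\ref{alg:net} builds a network $\overline\Gm$ with $k$ floors. Floor $\ell$ selects $\Wm_\ell$ and charges for its boundaries, as in \cite{LVFA}. The edges between floors force $\Wm_{\ell+1}$ to contain $\Wm_\ell$ and its out-neighbours. Algorithm~\ref{alg:main} reads a level function off a minimum cut. We write $U\ge2$ for an integer bound on the finite costs.

\begin{algorithm}[ht]
\caption{Resilient DDPOF by min-cut/max-flow}\label{alg:main}
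\begin{algorithmic}
\State \textbf{Data:} $\Gm,\Dm,\Tm$, the costs, $f$, the fault model
\State \textbf{Result:} $\pi,\Bm,\Cm$
\State Build $\overline\Gm$ by Algorithm~\ref{alg:net}, and replace $\infty$ by $2nU+1$.
\State Compute a minimum $v^\Dm$-$v^\Tm$ cut, with source side $S$.
\State If its value exceeds $2nU$, report infeasibility and stop.
\State Set $\pi(i)=|\{\ell:i_\ell\notin S\}|$, $\Bm=\Bm(\pi)$, $\Cm=\Cm(\pi)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Construction of the stacked network $\overline\Gm$}\label{alg:net}
\begin{algorithmic}
\State \textbf{Nodes:} $v^\Dm$, $v^\Tm$, and $i_\ell^-,i_\ell,i_\ell^+$ for $i\in\Vm$, $1\le\ell\le k$.
\State \textbf{Device edges:}
\State\quad $(i_\ell,i_\ell^+)$ of capacity $c_i$;
\State\quad $(i_\ell^-,i_\ell)$ of capacity $b_i$ if $\ell\in I$, and $0$ otherwise.
\State \textbf{Structural edges}, of capacity $\infty$:
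\State\quad $(i_\ell^+,j_\ell)$ and $(i_\ell,j_\ell^-)$ for $(i,j)\in\Em$;
\State\quad $(i_\ell,j_{\ell+1})$ for $\ell<k$, if $j=i$ or $(i,j)\in\Em$;
\State\quad $(v^\Dm,i_1)$ for $i\in\Dm$, and $(i_k,v^\Tm)$ for $i\in\Tm$.
\end{algorithmic}
\end{algorithm}

\subsection{Optimality}
\begin{lemma}\label{lem:cut}
For every level function $\pi$, $\overline\Gm$ has a $v^\Dm$-$v^\Tm$ cut of value $\Phi(\pi)$. Conversely, if $S$ is the source side of a cut of finite value, then $\pi(i)=|\{\ell:i_\ell\notin S\}|$ is a level function, and $\Phi(\pi)$ is at most that value.
\end{lemma}
\begin{proof}
Given $\pi$, let $S$ consist of $v^\Dm$ and, for each $\ell$, of the nodes $i_\ell$ with $i\in\Wm_\ell$, the nodes $i_\ell^+$ with $i\in\Wm_\ell\setminus\Cm_\ell$, and the nodes $i_\ell^-$ with $i\in\Wm_\ell\cup\Bm_\ell$. The out-neighbours of $\Wm_\ell\setminus\Cm_\ell$ lie in $\Wm_\ell$. Those of $\Wm_\ell$ lie in $\Wm_\ell\cup\Bm_\ell$, which is contained in $\Wm_{\ell+1}$ for $\ell<k$. Also $\Dm\subseteq\Wm_1$ and $\Tm\cap\Wm_k=\emptyset$. Hence no structural edge leaves $S$. The device edges leaving $S$ are $(i_\ell,i_\ell^+)$ for $i\in\Cm_\ell$ and $(j_\ell^-,j_\ell)$ for $j\in\Bm_\ell$. Their capacities add up to \eqref{eq:cost}.

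Conversely, let $S$ have finite value and put $\Wm_\ell=\{i:i_\ell\in S\}$. No structural edge leaves $S$. So $\Dm\subseteq\Wm_1\subseteq\dots\subseteq\Wm_k\subseteq\Vm\setminus\Tm$, and for $\ell<k$ the out-neighbours of $\Wm_\ell$ lie in $\Wm_{\ell+1}$. Thus $\pi$ is a level function with $\Wm_\ell=\{i:\pi(i)<\ell\}$. If $(i,j)$ lies in layer $\ell$, then $i_\ell\in S$ and $j_\ell\notin S$, which forces $j_\ell^-\in S$ and $i_\ell^+\notin S$. Both $(i_\ell,i_\ell^+)$ and $(j_\ell^-,j_\ell)$ are therefore cut, and the value is at least \eqref{eq:cost}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$, $f\ge0$ and either fault model, Algorithm~\ref{alg:main} returns an optimal solution of Problem~\ref{prob}, or correctly reports that no solution has finite cost. It can be run in deterministic time
\[
\bigl((f+1)(n+q)\bigr)^{1+o(1)}\log U .
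\]
In the outage model, and in particular for $f=0$, the solution is also optimal for each single $A\in\Am$: no cheaper placement has an admissible controller that tolerates $f$ outages for $A$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:char}, the placement of every level function is $f$-resilient, and every $f$-resilient placement contains such a placement. The optimal cost is thus $\min_\pi\Phi(\pi)$. By Lemma~\ref{lem:cut} this is the min-cut value of $\overline\Gm$, and when it is finite a minimum cut yields a minimizer. A finite $\Phi(\pi)$ is at most $2nU$, which justifies the replacement of $\infty$ and the infeasibility test. The last claim is the implication (d)$\Rightarrow$(a).

The network $\overline\Gm$ has $O(k(n+q))$ edges and integer capacities at most $2nU+1$. By \cite[Thm.~1.1]{brand}, a maximum flow in a network with $m$ edges and integer capacities at most $U'$ can be computed deterministically in time $m^{1+o(1)}\log U'$. The set $S$ is found by a search in the residual network, and the other steps take linear time.
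\end{proof}

\begin{remark}
For $f=0$, condition (b) is the feasibility condition of \cite[Thm.~2]{LVFA}, and both of our control laws reduce to the static gain used there. With unit costs, Theorem~\ref{thm:main} therefore contains \cite[Thm.~5]{LVFA}. If $k\ge n$, no path can be guarded and the problem reduces to a reachability test. So the running time is polynomial also when $f$ is part of the input.
\end{remark}

\subsection{Attacks on a network with one known weight matrix}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves the last claim of Theorem~\ref{thm:main} in the attack model. When edges are guaranteed to stay in service, one sensor can watch several paths from the side, and choosing such sensors is a covering problem.

\begin{proposition}\label{prop:hard}
Fix $\varepsilon>0$. Given $\Gm,\Dm,\Tm$ and one $A\in\Am$, it is NP-hard to minimize $|\Bm|+|\Cm|$ over the placements for which an admissible controller tolerates one attack for $A$. This holds even for acyclic networks with unit weights.
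\end{proposition}
\begin{proof}
We reduce from minimum vertex cover \cite{karp}. Let $H$ be a graph with $m$ edges and vertex cover number $\nu$. For each edge $g$ of $H$, create a chain $g^1\to g^2\to g^3\to g^4$ with $g^1\in\Dm$ and $g^4\in\Tm$. Add the vertices of $H$ as nodes, with an edge from $g^2$ to each endpoint of $g$. All weights are $1$. We show that the optimum is $4m+\nu$.

A controller tolerating one attack tolerates one outage. By Theorem~\ref{thm:char}, each chain carries at least four devices. If no endpoint of $g$ has a sensor, its chain is isolated and carries at least five, by Proposition~\ref{prop:iso}. The vertices with sensors, together with one endpoint of each such $g$, cover $H$. So there are at least $4m+\nu$ devices.

Conversely, put sensors on a minimum cover and on all $g^1,g^3$, and actuators on all $g^2,g^4$. Let $v(g)$ be an endpoint of $g$ in the cover, put $\gamma(t)=1+2\varepsilon te^{\varepsilon t}$, and use $u_{g^2}=-y_{g^1}$ and
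\[
u_{g^4}(t)=-\sat\Bigl(y_{g^3}(t),\,\gamma(t)\max_{\tau\le t}|y_{v(g)}(\tau)|\Bigr).
\]
Suppose the fault is at the sensor $g^1$ or the actuator $g^2$ of some chain. The last three nodes of every other chain stay at zero. The nodes $i=g^3$ and $v=v(g)$ are then driven by the same signal, so $\delta=x_i-x_v$ obeys $\dot\delta=\Delta_{ii}\delta+(\Delta_{ii}-\Delta_{vv})x_v$. This gives $|x_i(t)|\le\gamma(t)\max_{\tau\le t}|x_v(\tau)|$. The saturation is inactive and $x_{g^4}\equiv0$. In all other cases, the nodes $g^2$, $g^3$ and $v(g)$ stay at zero for every $g$. At least one argument of each saturation is then zero, so $u_{g^4}\equiv0$ and $z\equiv0$.
\end{proof}

\section{Numerical Example}
\begin{example}
Take the path $1\to2\to3\to4$ with a return edge $(4,2)$, all of weight $1$, and self-loops of weight $-12$. Let $\Dm=\{1\}$, $\Tm=\{4\}$ and $\varepsilon=1$, with unit costs. Without faults two devices suffice, and against one outage four are needed. Against one attack, $k=3$ and the only level function is $\pi(i)=i-1$. The unique optimum is $\Cm=\{1,2,3\}$, $\Bm=\{2,4\}$. It does not contain the fault-free optimum $\Cm=\{2\}$, $\Bm=\{3\}$, so enlarging a fault-free solution can be suboptimal.

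With $a=2$ we have $\mu=-1$, and \eqref{eq:law} reads
\[
u_2=-y_1,\quad u_4(t)=-\sat\Bigl(y_3(t),\max_{\tau\le t}e^{\tau-t}|y_2(\tau)|\Bigr).
\]
Consider runs from rest. If sensor $1$ lies, sensor $2$ sees the leak and allows the edge $(3,4)$ to be cancelled. If sensor $2$ lies, nothing leaks and $y_3\equiv0$. If sensor $3$ lies, then $y_2\equiv0$ and the false signal is clipped to zero. From any initial state, $|x_4(t)|\le4e^{-t}|x(0)|$.
\end{example}

\section{Conclusions}
For networks with uncertain self-loops and causal Lipschitz controllers, we characterized the placements that decouple the targets from rest, for all edge weights, despite $f$ falsified or failed devices. One minimum cut gives the cheapest such placement together with its control law. Our model allows only sensors to produce false signals. Actuators that do so, and discontinuous controllers, are not covered.

\end{document}
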